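# The Price of Symmetry in Model Selection Criteria

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Akaike information criterion (AIC) estimates the Kullback–Leibler divergence, whose asymmetry has prompted a search for symmetric replacements. We determine what such a replacement costs. We consider criteria formed by summing a loss over independent observations and adding a nonrandom penalty, used to choose between two fixed distributions on $N$ letters, one of which is true. Suppose that the two orientations of the estimated divergence differ by a factor of at most $\kappa$. For $N\ge100$, $1\le\kappa\le\ln N$ and $h$ at most a small constant times $1/\kappa$, the best error exponent that can be guaranteed at Hellinger separation $h$ is $h^2(h^2/N)^{1/\kappa}$, up to absolute constants. The density power divergence attains this order, while the likelihood has order $h^2$. Matching the likelihood at small separations therefore requires an asymmetry of order at least $\ln N$. If a symmetric divergence may be designed for $M\ge4$ given candidates with pairwise separation at least $h\le1/2$, the optimal worst-case exponent has order $h^4/M$. For large $N$ and small $h$, symmetric divergences estimated by U-statistics of a fixed degree cannot improve on the order $h^4/N$.**

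***Index Terms*—Akaike information criterion (AIC), density power divergence, error exponent, Kullback–Leibler divergence, model selection, proper scoring rule.**

## I. Introduction

Choosing among statistical models requires a measure of their disparity from the distribution that generated the data, together with an estimate of that measure. AIC [1] uses the Kullback–Leibler divergence. Apart from a term shared by all candidates, this divergence is the expectation of a known loss, so it can be estimated by a sample average. The corrected criterion $\mathrm{AIC}_c$ [2], the network information criterion [3] and many discrepancy-based criteria [4] rest on the same construction.

The Kullback–Leibler divergence is asymmetric, and this has often been regarded as a defect. Cavanaugh [5] derived the criterion KIC from the sum of its two orientations. Seghouane and Amari [6] asked more generally for a symmetric divergence that can be estimated and turned into a criterion, in the hope of improving on the directed divergence. They showed that, for correctly specified or overfitted models, the arithmetic, geometric and harmonic means of the two orientations all lead back to AIC. These criteria still measure fit by the log-likelihood, and symmetrization affects at most the penalty. It remains to be seen how well a criterion can select when its fit term itself estimates a symmetric, or nearly symmetric, divergence.

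Many such criteria exist. The divergences that can be estimated by a sample average are those of proper scoring rules [7], [8]. The symmetric ones are quadratic forms [9], [10], and they include the Brier, energy and kernel divergences. It is known that the Kullback–Leibler divergence is the only $f$-divergence for which the unknown density cancels when two models are compared [8], [11]. This says nothing about the performance of the other proper scoring rules. Whether a given divergence can be evaluated from a sample is studied in [12].

The closest earlier result is due to Haghtalab, Musco and Waggoner [13]. They ask how many observations a loss needs in order to rank the true distribution above a distant one. For the linear loss they give an example, with two heavy letters and many light ones, in which this number is proportional to the alphabet size. We borrow this contrast between heavy and light letters. Difficulties of selection with the $L_2$ loss are analyzed in [14], and [15] shows that normalized kernel discrepancies can be very small between distant distributions. We know of no earlier bound on the selection error of an arbitrary proper scoring rule in terms of its asymmetry. The measure of asymmetry that we use is familiar in optimization [16] and in nearest neighbor search [17].

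This paper gives such a bound and shows that it is sharp. Consider two fixed candidates on $N$ letters at Hellinger distance at least $h$, and a divergence with asymmetry at most $\kappa$. In the range $N\ge100$, $\kappa\le\ln N$, $h\le c/\kappa$, the worst-case error exponent falls short of that of the likelihood by a factor of order at least
$$(N/h^2)^{1/\kappa},$$
whatever nonrandom penalty is used. No smoothness, separability or invariance of the divergence is assumed. The density power divergence [18], which was introduced for robustness and applied to model selection in [19], loses no more than this factor. Within this class of criteria, asymmetry is therefore necessary for efficient selection.

Section II defines the criteria and analyzes the density power divergence. Section III states the tradeoff. Section IV treats divergences designed for a given list of candidates, and Section V treats unbiased criteria of higher degree. Section VI concludes. The proofs are in the appendices.

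## II. Score Criteria and Their Asymmetry

Let $y_1,\dots,y_n$ be independent and identically distributed, and let $\mathcal P$ be a convex set of distributions. Given a real-valued loss $s(y,Q)$, $Q\in\mathcal P$, put
$$d(P,Q)=E_P\{s(y,Q)\},\qquad D(P,Q)=d(P,Q)-d(P,P).$$
We call $D$ a *score divergence* on $\mathcal P$ if $D(P,Q)>0$ for all $P\neq Q$ in $\mathcal P$. These are exactly the divergences that can be estimated without bias from one observation, up to a term not involving $Q$. The associated criterion selects the candidate that minimizes
$$C_n(Q)=\sum_{i=1}^n s(y_i,Q)+\mathrm{pen}_n(Q).\tag{1}$$
The penalties are arbitrary nonrandom numbers, and they may depend on $n$ and on the whole list of candidates. The candidates are fixed distributions, as happens when models have been fitted on separate data. The loss $-\ln Q(y)$ gives the Kullback–Leibler divergence $I(P,Q)$.

The *asymmetry* of $D$ on $\mathcal P$ is the least $\kappa\ge1$ such that
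$$D(P,Q)\le\kappa D(Q,P)\qquad\text{for all }P,Q\in\mathcal P.\tag{2}$$
We write $\alpha=1/\kappa$ throughout. Condition (2) holds whenever $S\le D\le\kappa S$ for some symmetric function $S$. For example, $S$ may be any of the three means considered in [6].

For two candidates $P$ and $Q$, take the larger of the two probabilities of choosing one when the other is true. Let $\varepsilon_n(D;P,Q)$ be its infimum over the penalties. Our bounds hold however ties are resolved. The *error exponent* is
$$\mathcal E(D;P,Q)=\limsup_{n\to\infty}\Big\{-\frac1n\ln\varepsilon_n(D;P,Q)\Big\}.$$
Separation is measured by the Hellinger distance, defined by $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\mu$. For the likelihood with zero penalty, Markov's inequality gives the benchmark
$$\varepsilon_n(I;P,Q)\le\Big(\int\sqrt{pq}\,d\mu\Big)^n\le e^{-nH^2(P,Q)/2}.\tag{3}$$

Now let $\mu$ be a probability measure. On distributions with bounded $\mu$-densities, the density power divergence $D_\alpha$ of [18] is generated by
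$$s(y,Q)=\int q^{1+\alpha}d\mu-(1+\kappa)\,q(y)^\alpha .$$

*Proposition 1:* For every $\kappa\ge1$, $D_\alpha$ is a score divergence with asymmetry at most $\kappa$. If $P$ and $Q$ have densities bounded by $b$ and $H(P,Q)\ge h$, then for every $n$ both error probabilities of the unpenalized criterion are at most
$$\exp\Big\{-\frac{n}{12}\,h^2\Big(\frac{h^2}{b}\Big)^{1/\kappa}\Big\}.$$

*Proof:* See Appendix I.

## III. The Tradeoff Between Asymmetry and Error Exponent

Let $\Delta$ be the set of distributions on $N$ letters. Let $\Delta_t$ consist of those that give every letter probability at least $t$. We impose (2) only on $\Delta_{h^2/N}$, so the loss of efficiency below is not caused by zero probabilities.

*Theorem 1:* There are absolute constants $c,C>0$ with the following property. Let $N\ge100$, $1\le\kappa\le\ln N$ and $0<h\le c/\kappa$, and put
$$\rho=h^2\Big(\frac{h^2}{N}\Big)^{1/\kappa}.$$

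(a) For every score divergence $D$ on $\Delta_{h^2/N}$ with asymmetry at most $\kappa$, there are $P,Q\in\Delta_{h^2/N}$ with $H(P,Q)\ge h$ such that
$$\varepsilon_n(D;P,Q)\ge\frac{1}{169\,\kappa^{8}}\,e^{-Cn\rho}\qquad\text{for all }n\ge1/\rho.$$
In particular, $\mathcal E(D;P,Q)\le C\rho$.

(b) With $\mu$ uniform, $D_\alpha$ has asymmetry at most $\kappa$, and $\varepsilon_n(D_\alpha;P,Q)\le e^{-n\rho/12}$ for all $n$ and all $P,Q\in\Delta$ with $H(P,Q)\ge h$.

*Proof:* Part (b) is Proposition 1 with $b=N$. For part (a), see Appendices II and III.

The proof gives $c=2^{-16}$ and $C=2^{29}$, which we have not tried to optimize.

The theorem can be read in terms of sample size. Let $\varepsilon$ be below a small constant times $\kappa^{-16}$. For the best divergence of asymmetry at most $\kappa$, the sample size beyond which the error stays below $\varepsilon$ on all $h$-separated pairs has order
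$$\frac{\ln(1/\varepsilon)}{h^2}\Big(\frac{N}{h^2}\Big)^{1/\kappa}.$$
By (3), the first factor alone suffices for the likelihood.

The proof compares two kinds of perturbation. Bounded asymmetry forces $D$ to be small for a perturbation that is spread at random over many letters, although a sample reveals such a perturbation easily. There is also a perturbation of a few letters that is hard to detect but for which $D$ is larger. When two candidates differ in both ways, sampling noise in the second direction overwhelms the evidence in the first.

*Corollary 1:* Let $N\ge100$, $0<h\le c/\ln N$ and $\beta\ge1$. Suppose that a score divergence on $\Delta_{h^2/N}$ has exponent at least $h^2/\beta$ on every pair at distance at least $h$. Then its asymmetry satisfies
$$\kappa\ge\frac{\ln N}{\ln(C\beta)}.$$
The Kullback–Leibler divergence meets the hypothesis with $\beta=2$, and its asymmetry on this set is at most $1+\ln(N/h^2)$.

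*Proof:* If $\kappa>\ln N$, there is nothing to prove. Otherwise Theorem 1 gives $1/\beta\le CN^{-1/\kappa}$. The last sentence follows from (3) and the elementary inequality
$$x\ln x-x+1\le(1+\max\{0,\ln x\})(x-1-\ln x),$$
applied with $x=P(y)/Q(y)\le N/h^2$ and averaged under $Q$. ∎

Thus, for $1/N\le h\le c/\ln N$, the Kullback–Leibler divergence already has the least asymmetry compatible with its efficiency, up to a constant factor.

## IV. Divergences Designed for the Candidates

In Theorem 1 the difficult pair is chosen after the divergence. One might hope to avoid the loss by inspecting the candidates first, for instance by tuning a kernel to them. The number of candidates then takes the place of the alphabet size.

*Theorem 2:* Let $M\ge4$ and $0<h\le1/2$.

(a) There is a list of at most $M$ distributions on a finite alphabet, with pairwise Hellinger distances at least $h$, such that every symmetric score divergence on the simplex of that alphabet has exponent at most $192\,h^4/M$ on some pair in the list.

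(b) For every list of at most $M$ distributions on any sample space, there is a symmetric score divergence with exponent at least $h^4/(12M)$ on every pair in the list at distance at least $h$.

*Proof:* For part (b), let $\mu$ be the average of the candidates and apply Proposition 1 with $b=M$ and $\kappa=1$. For part (a), see Appendix IV.

The same choice of $\mu$ gives the exponent $h^2(h^2/M)^{1/\kappa}/12$ for every $\kappa$. The next result shows that some power of $M$ must be lost for every fixed $\kappa$, although the two powers do not match.

*Proposition 2:* There are absolute constants $c,C>0$ with the following property. For $\kappa\ge1$, $0<h\le c/\kappa^2$ and $M\ge32/h^2$, there is a list of at most $M$ distributions on a finite alphabet such that every score divergence on its simplex with asymmetry at most $\kappa$ has exponent at most
$$C\kappa^2h^2\Big(\frac{h^2}{M}\Big)^{1/(4\kappa)}$$
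on some pair in the list at distance at least $h$. Other pairs in this list may be closer than $h$.

*Proof:* See Appendix IV.

## V. Unbiased Criteria of Higher Degree

Another possible remedy is to give up the additive form (1) while keeping unbiasedness. Let $D\ge0$ be defined on $\Delta\times\Delta$ and vanish exactly on the diagonal. We say that $D$ is *estimable of degree $r$* if there are real-valued functions $s$ and $f$ with
$$E_P\{s(y_1,\dots,y_r;Q)\}=D(P,Q)+f(P)\qquad\text{for all }P,Q\in\Delta.$$
For $n\ge r$, the minimum variance unbiased estimator of the right side is the U-statistic $U_n(Q)$, which averages $s$ over all $r$-tuples of distinct indices. We use $nU_n(Q)$ as the fit term in (1) and define $\mathcal E$ as before.

*Theorem 3:* For every $r$ there are constants $N_r,h_r,C_r>0$ with the following property. If $N\ge N_r$, $0<h\le h_r$, and $D$ is symmetric and estimable of degree $r$, then there are $P,Q\in\Delta$ with $H(P,Q)\ge h$ and
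$$\mathcal E(D;P,Q)\le C_r\,h^4/N.$$

*Proof:* See Appendix V.

By Proposition 1, this order is already attained with $r=1$.

## VI. Conclusion

For criteria of the form (1), and in the range of Theorem 1, limiting the asymmetry to $\kappa$ costs a factor of order $(N/h^2)^{1/\kappa}$ in the worst-case error exponent. For symmetric divergences, a polynomial loss remains when the divergence is designed for the candidates, or when it is estimated by a U-statistic of fixed degree. The criteria of [5] and [6] escape this loss because their fit term is the log-likelihood.

The lower bounds concern worst-case pairs of fixed candidates and nonrandom penalties. They do not cover divergences tuned on the selection sample. Nor do they cover procedures that do not estimate a divergence without bias, such as selection by Hellinger tests [20]. The exact power of $M$ in Section IV remains open for $\kappa>1$.

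## Appendix I

We prove Proposition 1. Direct calculation gives
$$D_\alpha(P,Q)=\int\big[q^{1+\alpha}-(1+\kappa)pq^\alpha+\kappa p^{1+\alpha}\big]d\mu,$$
$$\kappa D_\alpha(Q,P)-D_\alpha(P,Q)=(1+\kappa)\int q^\alpha\big[(\kappa-1)q+p-\kappa q^{1-\alpha}p^\alpha\big]d\mu.$$
Both integrands are nonnegative by the weighted arithmetic–geometric mean inequality. The first vanishes only where $p=q$.

Put $T=s(\cdot,Q)-s(\cdot,P)$, $W=(1+\kappa)(q^\alpha-p^\alpha)$ and $\lambda=b^{-\alpha}/(2+2\alpha)$. Since $\ln x\le x-1$,
$$\ln E_P\{e^{-\lambda T}\}\le\int\varphi(p,q)\,d\mu,\qquad \varphi(p,q)=p(e^{\lambda W}-1)+\lambda(p^{1+\alpha}-q^{1+\alpha}).$$
Regard $p$ and $q$ as numbers in $(0,b]$. Then $\varphi(p,p)=0$ and
$$\frac{\partial\varphi}{\partial q}=\lambda(1+\alpha)q^{\alpha-1}\big(pe^{\lambda W}-q\big).$$
The number $\lambda W=\lambda(1+\alpha)\int_p^qz^{\alpha-1}dz$ lies between $0$ and $\frac12\ln(q/p)$. Hence $pe^{\lambda W}$ lies between $p$ and $\sqrt{pq}$. Integrating in $q$, in either direction, gives
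$$\varphi(p,q)\le-2\lambda(1+\alpha)\int_{\sqrt p}^{\sqrt q}x^{2\alpha}(x-\sqrt p)\,dx.$$
Replacing $x^{2\alpha}$ by $(x-\min\{\sqrt p,\sqrt q\})^{2\alpha}$ shows that the integral is at least
$$\frac{|\sqrt p-\sqrt q|^{2+2\alpha}}{(1+2\alpha)(2+2\alpha)}.$$
Therefore $\varphi(p,q)\le-b^{-\alpha}|\sqrt p-\sqrt q|^{2+2\alpha}/12$. This extends by continuity to $pq=0$.

Jensen's inequality now gives $\ln E_P\{e^{-\lambda T}\}\le-b^{-\alpha}h^{2+2\alpha}/12$. Markov's inequality bounds $P^n\{\sum_iT(y_i)\le0\}$ as claimed. Exchanging $P$ and $Q$ bounds the other error. ∎

## Appendix II

This appendix collects four lemmas. From now on the alphabet is finite. Write $s_Q=s(\cdot,Q)$ and $\langle P,f\rangle=\sum_yP(y)f(y)$. Define
$$J(P,Q)=D(P,Q)+D(Q,P),\qquad \Gamma(P,Q)=\tfrac12D\big(P,\tfrac{P+Q}2\big)+\tfrac12D\big(Q,\tfrac{P+Q}2\big).$$
A score divergence satisfies
$$\langle P,s_Q-s_{Q'}\rangle=D(P,Q)-D(P,Q').\tag{4}$$
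This identity implies
$$J(P,Q)=\langle P-Q,s_Q-s_P\rangle,\tag{5}$$
$$D(P',Q)-D(P,Q)=D(P',P)+\langle P'-P,s_Q-s_P\rangle,\tag{6}$$
and, for a random element $Z$ of $\mathcal P$ with finitely many values and mean $\bar Z$,
$$E\,D(Z,Q)=E\,D(Z,\bar Z)+D(\bar Z,Q).\tag{7}$$
In particular, $D(\cdot,Q)$ is convex, and for every $Q$,
$$\Gamma(P,P')=\tfrac12D(P,Q)+\tfrac12D(P',Q)-D\big(\tfrac{P+P'}2,Q\big).\tag{8}$$
In Lemmas 1 and 2, $D$ is a score divergence satisfying (2), so that
$$(1+\alpha)D(P,Q)\le J(P,Q)\le(1+\kappa)D(P,Q).\tag{9}$$

The first lemma describes $D$ along a segment. Power bounds such as (13) are familiar from the engulfing property of convex functions [21].

*Lemma 1:* Let $P_t=(1-t)P_0+tP_1$ and $g(t)=\langle P_1-P_0,s_{P_0}-s_{P_t}\rangle$ for $t\in[0,1]$. Then $g$ is nondecreasing, and
$$J(P_t,P_u)=(u-t)\big(g(u)-g(t)\big),\qquad 2\Gamma(P_0,P_1)=\int_0^1|g(t)-g(\tfrac12)|\,dt,\tag{10}$$
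$$J(P_{1/4},P_{3/4})\le4\,\Gamma(P_0,P_1),\tag{11}$$
$$J(P_0,P_1)\le8\kappa\,\Gamma(P_0,P_1),\tag{12}$$
$$D(P_t,P_0)\le t^{1+\alpha}D(P_1,P_0).\tag{13}$$

*Proof:* The first formula in (10) is (5), and it shows that $g$ is nondecreasing. By (6), $g(t)$ is a subgradient of $G(t)=D(P_t,P_0)$ at every $t\in[0,1]$. Thus $G(t)=\int_0^tg$, and (8) gives the second formula. Restricting its integral to $[0,\frac14]\cup[\frac34,1]$ gives (11).

By (10) and (9),
$$J(P_0,P_1)=2J(P_0,P_{1/2})+2J(P_1,P_{1/2})\le4(1+\kappa)\Gamma(P_0,P_1),$$
which gives (12). Finally, $tg(t)=J(P_t,P_0)\ge(1+\alpha)G(t)$. Hence $G(t)/t^{1+\alpha}$ is nondecreasing, which gives (13). ∎

The second lemma says that averaging contracts $D$. It plays the role that martingale inequalities play in uniformly convex spaces [22].

*Lemma 2:* Let $Z$ and $Z'$ be random elements of $\mathcal P$ with finitely many values and common mean $\bar Z$. Suppose that, for some $\theta\ge0$,
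$$E\{Z\mid Z'\}=Z',\qquad E\{Z'\mid Z\}=(1-\theta)Z+\theta\bar Z.$$
Then $E\,D(Z',\bar Z)\le(1-\alpha\theta)\,E\,D(Z,\bar Z)$.

*Proof:* The first hypothesis gives $E\langle Z-Z',s_{Z'}\rangle=0$. By (5) and the second hypothesis,
$$E\,J(Z,Z')=-E\langle Z-Z',s_Z\rangle=-\theta E\langle Z-\bar Z,s_Z\rangle=\theta\,E\,J(Z,\bar Z).$$
Apply (7) conditionally on $Z'$, and then both sides of (9):
$$E\,D(Z,\bar Z)-E\,D(Z',\bar Z)=E\,D(Z,Z')\ge\theta\,\frac{1+\alpha}{1+\kappa}\,E\,D(Z,\bar Z).$$
The last fraction equals $\alpha$. ∎

The third lemma turns an inequality among four distributions into a difficult pair. Write $\chi^2(P'\|P)=\sum_y(P'(y)-P(y))^2/P(y)$.

*Lemma 3:* Let $D$ be a score divergence. Suppose that $P_{00},P_{10},P_{01},P_{11}$ satisfy
$$\Xi:=J(P_{00},P_{10})+J(P_{01},P_{11})-J(P_{00},P_{01})-J(P_{10},P_{11})>0.$$
Suppose also that $\chi^2(P_{0j}\|P_{1j})\le\xi$ and $\chi^2(P_{1j}\|P_{0j})\le\xi$ for $j=0,1$. Then one of the diagonals $(P,Q)=(P_{00},P_{11})$ and $(P,Q)=(P_{10},P_{01})$ satisfies, for all $n$,
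$$\varepsilon_n(D;P,Q)\ge\Big(12+\frac{64R^2}{n^2\Xi^2}\Big)^{-2}e^{-n\xi},$$
where $R=\max T-\min T$ and $T=s_Q-s_P$. If $D$ is symmetric, both diagonals satisfy this bound.

*Proof:* For either diagonal, let $P'$ and $Q'$ be obtained from $P$ and $Q$ by switching the first index. Put $\Phi(Z)=D(Z,Q)-D(Z,P)$. The two values of $\Phi(Q')-\Phi(P')$ are
$$D(P_{01},P_{11})-D(P_{01},P_{00})-D(P_{10},P_{11})+D(P_{10},P_{00}),$$
$$D(P_{11},P_{01})-D(P_{11},P_{10})-D(P_{00},P_{01})+D(P_{00},P_{10}).$$
Their sum is $\Xi$, and they are equal if $D$ is symmetric. We may therefore choose a diagonal with
$$\Phi(Q')-\Phi(P')\ge\Xi/2.\tag{14}$$
This step holds for any function $D$.

By (4), $\Phi(Z)=\langle Z,T\rangle$. For some threshold $\tau$ determined by the penalties, the criterion chooses $Q$ if $\sum_iT(y_i)<\tau$ and chooses $P$ if $\sum_iT(y_i)>\tau$. Put $a=n\Xi/4$. By (14), either $\tau\ge n\Phi(P')+a$ or $\tau\le n\Phi(Q')-a$. The two cases are alike, so assume the first.

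Let $F$ be the event $\{\sum_iT(y_i)<\tau\}$. Under $P'$, the sum $S=n\Phi(P')-\sum_iT(y_i)$ is centered, and $F\supseteq\{S>-a\}$. Let $V$ be the variance of $S$. If $V\le a^2$, Cantelli's inequality gives $P'^n(F)\ge1/2$. If $V>a^2$, we use
$$ES^4\le3V^2+R^2V,\qquad V^3\le(E|S|)^2ES^4,\qquad (E|S|)^2=4(ES_+)^2\le4V\Pr\{S>0\}.$$
These give $\Pr\{S>0\}\ge(12+4R^2/V)^{-1}$. In both cases $P'^n(F)\ge(12+4R^2/a^2)^{-1}$. The Cauchy–Schwarz inequality gives
$$P'^n(F)^2\le P^n(F)\,(1+\xi)^n,\tag{15}$$
and the lemma follows. ∎

The last lemma is classical for $r=1$; see [9], [10].

*Lemma 4:* If $D$ is symmetric and estimable of degree $r$ on $\Delta$, then $D(P,Q)$ is a polynomial of total degree at most $2r$. If $r=1$, it is a quadratic form in $P-Q$.

*Proof:* Fix $Q_0$ and put $K(P,Q)=D(P,Q)-D(P,Q_0)-D(Q_0,Q)$. For each $Q$ this is a polynomial in $P$ of degree at most $r$, because $f(P)$ cancels. The function $K$ is symmetric, so by interpolation it is a joint polynomial of degree at most $r$ in each argument. Since $K(P,P)=-2D(P,Q_0)$,
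$$D(P,Q)=K(P,Q)-\tfrac12K(P,P)-\tfrac12K(Q,Q).$$
For $r=1$, $K$ is affine in each argument, and the right side is a quadratic form in $P-Q$. ∎

## Appendix III

We prove Theorem 1(a) with $c=2^{-16}$. The set $\mathcal P=\Delta_{h^2/N}$ is a simplex with vertices $e_y=(1-h^2)\delta_y+h^2U$, where $\delta_y$ is a point mass and $U$ is uniform. Put
$$\eta=16h^2,\qquad \nu=\big\lfloor(2^{23}\rho)^{-1/2}\big\rfloor .$$
Since $\rho\le h^2\le c^2/\kappa^2$,
$$\eta\le\frac1{1024\kappa^2},\qquad \nu\ge12\kappa,\qquad 2^{23}\rho\le\nu^{-2}\le2^{25}\rho.\tag{16}$$

**Step 1: A face on which $D$ is large.** Let $\Omega$ be the supremum of $J$ on $\mathcal P\times\mathcal P$. Let $\Lambda_k$ be the supremum of $\Gamma(P,Q)$ over pairs lying in a common face with at most $k$ vertices. By (12), (8), convexity and (12) again,
$$\Omega\le8\kappa\max_yD(e_y,e_1)\le64\kappa^2\max_y\Gamma(e_y,e_1).\tag{17}$$
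Thus $\Omega$ is finite, and $0<\Lambda_2\le\Lambda_k\le\Omega\le64\kappa^2\Lambda_2$ for all $k\ge2$. The sequence $\Lambda_k$ cannot keep doubling, so some $k$ with $2\le k\le8+2\log_2\kappa\le N/2$ has $\Lambda_{k+1}\le2\Lambda_k$.

Write $\Lambda=\Lambda_k$, so that $\Omega\le64\kappa^2\Lambda$. Choose $A$ and $B$ in a face with $k$ vertices such that $\Gamma(A,B)\ge\Lambda/2$. Let $\mathcal W$ be the set of letters whose vertices lie outside this face. Then $|\mathcal W|\ge N/2$. For $t\in[0,1]$ and $L\in\mathcal P$, define
$$Y_t=(1-t)A+tB,\qquad P(t,L)=(1-\eta)Y_t+\eta L.$$

**Step 2: Small changes of $t$ have large divergence.** By (4), any four points of $\mathcal P$ satisfy
$$|\langle P-P',s_Q-s_{Q'}\rangle|\le2\Omega.\tag{18}$$
We have $P(t,L)-Y_t=\eta(L-Y_t)$. Applying (6) in both directions gives $|D(P(t,L),Q)-D(Y_t,Q)|\le2\eta\Omega$. By (8) and (16), every $L$ therefore satisfies
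$$\Gamma\big(P(0,L),P(1,L)\big)\ge\Lambda/2-4\eta\Omega\ge\Lambda/4.$$

Partition $[0,1]$ by the points $t_j=j^2/(2\nu^2)$ and $t_{2\nu-j}=1-t_j$, $0\le j\le\nu$. Let $g$ be the function of Lemma 1 for the segment $t\mapsto P(t,L)$. Put
$$g_j=g(t_{j+1})-g(t_j),\qquad J_j(L)=J\big(P(t_j,L),P(t_{j+1},L)\big)=(t_{j+1}-t_j)g_j.$$
Since $g$ is nondecreasing,
$$\int_0^{1/2}\big(g(\tfrac12)-g(t)\big)dt\le\sum_{j=0}^{\nu-1}t_{j+1}g_j=\frac{g_0}{2\nu^2}+\sum_{j=1}^{\nu-1}\frac{(j+1)^2}{2j+1}J_j(L).$$
The coefficients in the last sum are at most $\nu$. The mirror bound holds on $[\frac12,1]$, and $g_0+g_{2\nu-1}\le g(1)-g(0)\le\Omega$. Hence (10) gives
$$\frac\Lambda2\le\frac{\Omega}{2\nu^2}+\nu\sum_{j=1}^{2\nu-2}J_j(L).$$
By (16), the first term on the right is at most $\Lambda/4$. Thus, for every $L\in\mathcal P$,
$$\frac1{2\nu-2}\sum_{j=1}^{2\nu-2}J_j(L)\ge\frac{\Lambda}{8\nu^2}\ge2^{20}\Lambda\rho.\tag{19}$$

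These steps are hard to detect. The distribution $P(t,L)$ is the image of a Bernoulli($t$) law under a fixed channel, so
$$\chi^2\big(P(u,L)\,\|\,P(t,L)\big)\le\frac{(u-t)^2}{t(1-t)}.$$
For $\{t,u\}=\{t_j,t_{j+1}\}$ and $1\le j\le\nu-1$, the right side is at most $(2j+1)^2/(j\nu)^2$. By reflection, for all $1\le j\le2\nu-2$ and in both orientations,
$$\chi^2\big(P(u,L)\,\|\,P(t,L)\big)\le9/\nu^2.\tag{20}$$

**Step 3: Random changes of $L$ have small divergence.** Fix $t$. For $S\subseteq\mathcal W$, let $L_S$ be the average of the vertices $e_y$, $y\in S$. Order $\mathcal W$ uniformly at random, and let $S_m$ consist of the first $m$ letters. Put
$$Z_m=P(t,L_{S_m}),\qquad \bar Z=P(t,L_{\mathcal W}),\qquad \psi_m=E\,D(Z_m,\bar Z).$$
By (7), (13) and (12),
$$\psi_1\le E\,D(Z_1,Y_t)\le\eta^{1+\alpha}\max_yD(e_y,Y_t)\le8\kappa\Lambda_{k+1}\eta^{1+\alpha}\le16\kappa\Lambda\eta^{1+\alpha}.$$
For $m<|\mathcal W|$, the pair $(Z_m,Z_{m+1})$ satisfies the hypotheses of Lemma 2 with
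$$\theta=\frac{|\mathcal W|}{(m+1)(|\mathcal W|-m)}\ge\frac1{m+1}.$$
Therefore
$$\psi_m\le\psi_1\prod_{i=2}^m\Big(1-\frac\alpha i\Big)\le2\psi_1m^{-\alpha}.$$

We remove the factor $\kappa$ in the bound on $\psi_1$ by averaging over scales. Let $\ell=\lceil\kappa\rceil$ and $m_0=\lfloor N/2^{\ell+1}\rfloor$. Since $2^{\ell+1}\le4N^{\ln2}\le N$, we have $m_0\ge1$ and $m_0\ge N/2^{\kappa+3}$. In particular, $m_0^{-\alpha}\le16N^{-\alpha}$.

Draw $m$ uniformly from $\{m_0,2m_0,\dots,2^{\ell-1}m_0\}$. Then draw disjoint subsets $S,S'\subseteq\mathcal W$ of size $m$ uniformly at random. This is possible because $2m\le N/2$. By (8) with $Q=\bar Z$, the mean of $\Gamma(P(t,L_S),P(t,L_{S'}))$ given $m$ is $\psi_m-\psi_{2m}$. These differences telescope, so
$$E\,\Gamma\big(P(t,L_S),P(t,L_{S'})\big)\le\psi_{m_0}/\ell\le512\,\Lambda\,\eta^{1+\alpha}N^{-\alpha}.$$
Put
$$L^0=\tfrac34L_S+\tfrac14L_{S'},\qquad L^1=\tfrac14L_S+\tfrac34L_{S'}.\tag{21}$$
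The law of $(L^0,L^1)$ does not depend on $t$. By (11) and $\eta^{1+\alpha}N^{-\alpha}\le256\rho$, for every $t$,
$$E\,J\big(P(t,L^0),P(t,L^1)\big)\le2^{19}\Lambda\rho.\tag{22}$$

These changes are easy to detect. Put $v=(1-h^2)\eta/(4m)$, so that $v\ge2h^2/m\ge h^2/N$. For any $t$ and $u$, each letter of $S\cup S'$ has probability $h^2/N+3v$ under one of $P(t,L^0)$ and $P(u,L^1)$, and probability $h^2/N+v$ under the other. Hence
$$H^2\big(P(t,L^0),P(u,L^1)\big)\ge2mv(2-\sqrt2)^2\ge h^2.\tag{23}$$

**Step 4: The difficult pair.** Draw $j$ uniformly from $\{1,\dots,2\nu-2\}$, independently of $(L^0,L^1)$. Set $P_{ii'}=P(t_{j+i},L^{i'})$ for $i,i'\in\{0,1\}$. By (19) and (22),
$$E\,\Xi\ge2\,(2^{20}-2^{19})\Lambda\rho=2^{20}\Lambda\rho.$$
Fix an outcome for which $\Xi$ is at least this large. By (23), both diagonals have Hellinger distance at least $h$. By (20) and (16), Lemma 3 applies with $\xi=9/\nu^2\le2^{29}\rho$.

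Applying (18) to two vertices gives $(1-h^2)R\le2\Omega$, so $R\le256\kappa^2\Lambda$. For $n\ge1/\rho$ it follows that $12+64R^2/(n\Xi)^2\le13\kappa^4$. Lemma 3 now gives the stated bound with $C=2^{29}$. ∎

## Appendix IV

*Proof of Theorem 2(a):* Let $m$ be the largest power of two with $2m\le M$. Then $m\ge2$ and $m>M/4$. Take the alphabet $\{1,\dots,m\}\times\{\pm1\}$ and an $m\times m$ Hadamard matrix $(\omega_{ab})$. Put $v_a=\delta_{(a,1)}-\delta_{(a,-1)}$. For $\tau=\pm1$, let $L_a^\tau$ be uniform on $\{(b,\tau\omega_{ab}):1\le b\le m\}$. For $\sigma,\tau=\pm1$, define
$$P_a^{\sigma\tau}=\frac{1-h^2}{2}\big(\delta_{(a,1)}+\delta_{(a,-1)}\big)+\frac{\sigma h^2}{\sqrt m}\,v_a+h^2L_a^\tau .$$
The letters $(a,\pm1)$ have probability at least $\frac38-\frac1{4\sqrt2}>\frac16$ under these distributions. The list consists of $P_a^{++}$ and $P_a^{--}$ for $1\le a\le m$.

Two candidates with the same $a$ have disjoint supports outside $\{a\}\times\{\pm1\}$, so $H^2\ge2h^2(1-1/m)\ge h^2$. Two candidates with indices $a\ne a'$ give the set $\{a\}\times\{\pm1\}$ probabilities at least $3/4$ and at most $1/8$, respectively. Hence $H^2\ge(\sqrt{3/4}-\sqrt{1/8})^2>1/4\ge h^2$.

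Let $D$ be a symmetric score divergence. By Lemma 4, $D(P,Q)=\|P-Q\|^2$ for a Euclidean norm on the vectors of sum zero. Put
$$w_a=L_a^+-L_a^-=\frac1m\sum_b\omega_{ab}v_b.$$
The columns of the Hadamard matrix are orthogonal, so $\sum_a\|w_a\|^2=\frac1m\sum_a\|v_a\|^2$. Hence some $a$ has $\|w_a\|^2\le\|v_a\|^2/m$.

Apply Lemma 3 to the four distributions $P_a^{\sigma\tau}$, with $\sigma$ as the first index. We have
$$\Xi=4h^4\Big(\frac{4\|v_a\|^2}{m}-\|w_a\|^2\Big)>0.$$
Switching $\sigma$ changes two probabilities by $2h^2/\sqrt m$, so we may take $\xi=48h^4/m\le192h^4/M$. Since $D$ is symmetric, the bound of Lemma 3 holds for the diagonal that belongs to the list. ∎

*Proof of Proposition 2:* We repeat Appendix III with affine subspaces in place of arbitrary subsets. Let $N=2^d$ be the largest power of two with $N^{5/2}\le Mh^2$. Then $N\ge4$ and $N\ge(Mh^2)^{2/5}/2$. Take the alphabet $\mathbb F_2^d$ and the full simplex, with vertices $e_y=\delta_y$.

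Define $\eta$, $\nu$ and $t_j$ as in Appendix III, with $\rho$ replaced by
$$\rho'=\kappa^2h^{2+2\alpha}N^{-0.7\alpha}.$$
For $h\le2^{-16}/\kappa^2$, the relations (16) hold with $\rho'$. The list consists of all $P(t_j,L)$ with $A=e_0$, $B=e_y$ for some $y\neq0$, $1\le j\le2\nu-1$, and $L=\frac34L_S+\frac14L_{S^c}$ for some affine hyperplane $S$. It has at most $4N^2\nu\le N^{5/2}/h^2\le M$ members, and it does not depend on $D$.

Given $D$, choose $y$ to maximize $\Gamma(e_y,e_0)$, and call the maximum $\Lambda$. As in (17), $\Omega\le64\kappa^2\Lambda$. Step 2 therefore applies unchanged.

For Step 3, take a uniformly random chain $S_0\subset S_1\subset\dots\subset S_d$ of affine subspaces with $\dim S_i=i$. Put $Z_i=P(t,L_{S_i})$, so that $\bar Z=Z_d$. Given $S_{i+1}$, the set $S_i$ is a uniformly chosen affine hyperplane in it. Given $S_i$, the set $S_{i+1}$ is its union with a uniformly chosen other coset. Thus Lemma 2 applies with $\theta=N/(2(N-2^i))\ge1/2$. By (7) and (13), $E\,D(Z_0,\bar Z)\le\eta^{1+\alpha}\Omega$. Hence
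$$E\,D(Z_{d-1},\bar Z)\le(1-\alpha/2)^{d-1}\eta^{1+\alpha}\Omega\le2N^{-0.7\alpha}\eta^{1+\alpha}\Omega\le2^{15}\Lambda\rho'.$$

Take $S=S_{d-1}$ and $S'=S^c$. By (8), the left side equals $E\,\Gamma(P(t,L_S),P(t,L_{S'}))$. With $L^0$ and $L^1$ as in (21), inequality (11) gives (22) with $\rho'$.

Each of the $N-2$ letters other than $0$ and $y$ contributes $(\sqrt3-1)^2\eta/(2N)$ to $H^2(P(t,L^0),P(u,L^1))$, so this quantity is at least $h^2$. As in Step 4, some four members of the list have $\Xi>0$. Lemma 3 gives a pair among them, at distance at least $h$, with exponent at most $2^{29}\rho'$. Finally, $N^{-0.7\alpha}\le2(Mh^2)^{-\alpha/4}$, so $\rho'\le2\kappa^2h^2(h^2/M)^{\alpha/4}$. ∎

## Appendix V

We prove Theorem 3. The positive constants $c_r$ and $C_r$ depend only on $r$, and $C_r$ may change from line to line. We represent a distribution by its first $N-1$ probabilities, and $e_y$ now denotes a coordinate vector. By Lemma 4,
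$$D(p,p+v)=\sum_{k=1}^{2r}f_k(p,v),$$
where $f_k$ has total degree at most $2r$ and is homogeneous of degree $k$ in $v$. Let $\lambda_k$ be the largest absolute value of a coefficient of $f_k$. For a number $0<\delta\le1/(8r)$ chosen below, put $\Lambda=\max_k\lambda_k\delta^k>0$.

A monomial attaining this maximum involves at most $2r$ letters. Let $\mathcal V$ be a set of exactly $2r$ of the first $N-1$ letters that contains them. Consider vectors $p$ and $u$ supported on $\mathcal V$, with $p_y\in[\frac1{8r},\frac1{4r}]$ and $u_y\in[0,1]$ for $y\in\mathcal V$. As a polynomial in these $4r$ variables, $D(p,p+\delta u)$ has a coefficient of absolute value $\Lambda$. All norms on polynomials of degree at most $2r$ in $4r$ variables are equivalent. Hence some such $p$ and $u$ satisfy
$$D(p,p+\delta u)\ge c_r\Lambda .$$

For large $N$, we can choose $m\ge N/4$ disjoint pairs $(a_i,b_i)$ among the remaining coordinates. With independent uniform signs $\sigma_i$, put
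$$z=\frac{h^2}{2m}\sum_i(e_{a_i}+e_{b_i}),\qquad w=\frac{h^2}{2m}\sum_i\sigma_i(e_{a_i}-e_{b_i}).$$
For $i=0,1$, define
$$x_i=p+i\delta u+z,\qquad P_{i0}=x_i-w,\qquad P_{i1}=x_i+w.$$
If $h^2\le1/8$, these are distributions that give the last letter probability at least $1/8$. Both diagonals have $H^2\ge2h^2$. Switching the first index has $\chi^2$-divergence at most $\xi=C_r\delta^2$ in both orientations.

The polynomial $x\mapsto\sum_k\delta^kf_k(x,u)$ has degree at most $2r$ and coefficients bounded by $C_r\Lambda$. It is therefore $C_r\Lambda$-Lipschitz for the $\ell_1$ norm on the $\ell_1$ unit ball. Since $\|z\pm w\|_1=h^2$, for small $h_r$ we obtain
$$D(P_{0j},P_{1j})\ge c_r\Lambda/2,\qquad j=0,1.\tag{24}$$

Next, $D(P_{i0},P_{i1})=\sum_kf_k(x_i-w,2w)$. Expand the $k$th term in powers of $w$. Its part of degree $j$, where $k\le j\le2r$, has the form
$$\sum_{i_1,\dots,i_j}A_{i_1\dots i_j}\,\sigma_{i_1}\cdots\sigma_{i_j},\qquad|A_{i_1\dots i_j}|\le C_r\lambda_k(h^2/m)^j,$$
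because $\|x_i\|_1\le1$. Only those $2j$-tuples in which every index occurs an even number of times contribute to its second moment. There are at most $C_rm^j$ of them. Its mean absolute value is therefore at most $C_r\lambda_k\gamma^j$, where $\gamma=h^2/\sqrt m$. If $\gamma\le\delta$, it follows that
$$E\,D(P_{i0},P_{i1})\le C_r\sum_k\lambda_k\gamma^k\le C_r\Lambda\,\gamma/\delta.\tag{25}$$

None of the constants depends on $\delta$. Take $\delta=K_r\gamma$, with $K_r\ge1$ so large that the right side of (25) is at most $c_r\Lambda/4$. The requirement $\delta\le1/(8r)$ then holds for small $h_r$. By (24) and (25), some choice of signs gives $\Xi>0$. Hence (14) holds for a diagonal $(P,Q)$.

By the law of large numbers for U-statistics, $U_n(Q)-U_n(P)$ converges in probability to $\Phi(P')$ under $P'$, and to the larger number $\Phi(Q')$ under $Q'$. For all large $n$ and every threshold, the criterion therefore chooses $Q$ under $P'$, or chooses $P$ under $Q'$, with probability at least $1/2$. Inequality (15) gives $\varepsilon_n(D;P,Q)\ge e^{-n\xi}/4$, and $\xi\le C_rh^4/N$. ∎
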